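\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\tr{\mathop{\rm tr}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The limit form of minimax deviation strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The article finds the form that exact minimax deviation strategies take as the length $n$ of the learning sample grows. In analytic problems with one nondegenerate hardest model they do not approach the maximum likelihood strategy. On a region that does not depend on $n$ they add to it a bias given by an eikonal equation, and their deviation is constant up to exponentially small terms. A strategy can be as accurate as maximum likelihood on every model if and only if it is allowed to miss the minimax value by $e^{-o(\sqrt n)}$.
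\end{abstract}

\section{Introduction}
Maximum likelihood learning from a short sample can be worse than no learning at all. Schlesinger and Vodolazskiy \cite{SV} therefore proposed to minimize the largest deviation of the risk from the risk attainable with a known model. Their minimax deviation strategy is meant to serve for samples of every length. It is Bayesian and consistent. However, it is defined by a saddle point that has to be computed anew for each length $n$, and the definition does not show what the strategy does with the data. In particular, it does not show whether the strategy joins maximum likelihood when the sample becomes long.

\begin{example}\label{ex1}
Let the probability $\theta$ of an event be estimated from its frequency $\hat\theta$ in $n$ trials, with squared error as the deviation. Hodges and Lehmann \cite{HL} solved this problem exactly. The least favourable weights form the beta distribution with both parameters $\sqrt n/2$, and the minimax estimate is
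$$\hat\theta-\frac{\hat\theta-1/2}{1+\sqrt n}.$$
Its deviation equals $1/(4(1+\sqrt n)^2)$ on all models, whereas the deviation of $\hat\theta$ is $\theta(1-\theta)/n$. A vanishing relative gain at $\theta=1/2$ is paid for with a constant factor everywhere else. The solution relies on an algebraic coincidence: a conjugate prior happens to give a constant risk.
\end{example}

\begin{example}\label{ex2}
In the problem of Robbins \cite{Rob}, which is also studied in \cite{SV}, an object emits a Gaussian signal with variance $1$ and mean $-\mu$ in the first state or $\mu$ in the second. The probability $\theta$ of the first state is unknown, and $n$ unlabelled signals are available for learning. There is no conjugate prior here, and in \cite{SV} the strategy is found numerically for $n\le10$.
\end{example}

Is the behaviour in Example \ref{ex1} an accident or the rule? We show that it is the rule. Let $v(\theta)/n$ be the asymptotic deviation of maximum likelihood, and let $v$ have a single nondegenerate maximum $v^*$ at an interior model $\theta^*$. Let $I$ be the Fisher information, $W$ the matrix of the quadratic part of the deviation, and $S$ the solution of
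$$\nabla S^{T}I^{-1}WI^{-1}\nabla S=v^*-v$$
with minimum $0$ at $\theta^*$. The main result, Theorem \ref{main}, states that in an analytic problem every minimax deviation strategy acts as if the model were
$$\hat\theta-\frac{I^{-1}\nabla S}{\sqrt n}+o_P(n^{-1/2}),$$
and that its deviation is constant up to $e^{-c\sqrt n}$. This holds on a region $\{S<s^*\}$ independent of $n$. For a scalar parameter the region grows until it meets an end of the model set, so in symmetric problems it is the whole interior. Moreover, missing the minimax value by at most $e^{-s\sqrt n}$, $s<s^*$, forces this behaviour on $\{S<s\}$ and on no larger sublevel set. Theorem \ref{net} gives a weaker form of the effect on the whole model set, in any dimension and with no condition on $v$.

Robbins \cite{Rob} drew attention to strategies that are asymptotically as good as minimax in the worst case and better elsewhere. The general theory has since dealt with the minimax value and with strategies that approach it, to the first order \cite{Haj} and to the second \cite{Lev80,Bic,Lev85}. The link between second-order optimality and the Schr\"odinger operator is due to Levit, and a recent result of this kind is \cite{SDT}. Lower bounds on the support of exact least favourable weights are known for the bounded normal mean \cite{BD}. We know of no earlier limit theorem for the exact strategy in general families with non-constant $v$. No expansion of the minimax value in powers of $n$ can give one, because by Theorem \ref{criterion} strategies with different limits match that value to all orders.

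The proofs borrow the analytic Laplace method \cite{Sjo}, the idea of an exponentially accurate approximate ground state in a potential well \cite{HS}, and iteration on slowly shrinking complex domains \cite{Nei}.

\section{Basic definitions}
Let $\Theta\subset\mathbb R^d$ be a compact convex set of models with non-empty interior, lying in the interior of another such set $\Theta'$. The learning sample $z_1,\dots,z_n$ consists of independent elements with density $p(z;\theta)$. A decision is a point $a\in\Theta$, and $L(\theta,a)$ is its deviation on the model $\theta$.

\begin{definition}\label{regular}
The problem is called regular if the following conditions hold.

(i) The densities $p(z;\theta)$, $\theta\in\Theta'$, are positive and define distinct distributions, and the Fisher information $I(\theta)$ is positive definite.

(ii) For a fixed $\theta^\circ$ the functions $\ell_z(\theta)=\log[p(z;\theta)/p(z;\theta^\circ)]$ extend holomorphically to a common complex neighbourhood of $\Theta'$ and are bounded there by $M(z)$, where $\sup_{\theta\in\Theta'}\E_\theta e^{\lambda M}<\infty$ for some $\lambda>0$.

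(iii) $L$ is real analytic near $\Theta\times\Theta$, $L(\theta,\theta)=0$, and $L(\theta,a)\ge c|\theta-a|^2$ on $\Theta\times\Theta$ for some $c>0$.
\end{definition}
All problems below are regular.

\begin{definition}
A strategy $q$ is a possibly randomized rule that assigns a decision $a$ to a sample. Its deviation is $D(q,\theta)=\E_\theta L(\theta,a)$. It is called a minimax deviation strategy if it attains
$$D_n=\min_q\max_{\theta\in\Theta}D(q,\theta).$$
It is called Bayesian for a probability measure $\tau$ on $\Theta$ (the weights) if it minimizes $\int D(q,\theta)\,d\tau$.
\end{definition}

By the minimax theorem \cite{Wald}, minimax deviation strategies exist, and there are least favourable weights $\tau_n^*$ with $\min_q\int D(q,\theta)\,d\tau_n^*=D_n$. Every minimax deviation strategy is Bayesian for $\tau^*_n$. Its deviation is continuous and hence equals $D_n$ on the support of $\tau_n^*$.

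In estimation $L$ is simply the loss. In recognition the decision $a$ stands for the recognizer that is optimal for the model $a$, and $L(\theta,a)$ is its excess risk. Suppose that the joint distribution of signal and state is affine in $\theta$, as in Example \ref{ex2}. Then the Bayesian recognizer is the one optimal for the posterior mean, so nothing is lost by considering only such decisions.

We put $h=n^{-1/2}$ and
$$W(\theta)=\tfrac12\nabla_a^2L(\theta,\theta),\quad A=I^{-1}WI^{-1},\quad v=\tr(WI^{-1}),\quad v^*=\max_\Theta v.$$
After shrinking $\Theta'$, the matrix $W$ is positive definite on it. The letters $C$ and $c$ denote positive constants independent of $n$ and $\theta$. For a true model $\theta$ let
$$\Lambda(\vartheta)=\E_\theta\,\ell_z(\vartheta),\qquad G(\vartheta)=h\sum_{i=1}^n\big[\ell_{z_i}(\vartheta)-\Lambda(\vartheta)\big].$$
Then $\nabla\Lambda(\theta)=0$, $\nabla^2\Lambda(\theta)=-I(\theta)$ and, by compactness,
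\begin{equation}\label{KL}
\Lambda(\vartheta)\le\Lambda(\theta)-c|\vartheta-\theta|^2\qquad(\vartheta\in\Theta').
\end{equation}
Let $\|G\|$ be the supremum of $|\nabla G|$ over a complex neighbourhood of $\Theta'$ slightly smaller than that in (ii). Let $\cE$ be the event $h\|G\|\le c_0$, where the constant $c_0$ is taken as small as needed. For every fixed $k$ and large $n$,
\begin{equation}\label{tails}
P_\theta(\cE^c)\le Ce^{-cn},\qquad \E_\theta\|G\|^k\le C,\qquad \E_\theta e^{k|\nabla G(\theta)|}\le C.
\end{equation}
The first bound is Bernstein's inequality, applied on a finite net and to the average of $M(z_i)$. The second holds because $\|G\|^k$ is bounded by a multiple of the integral of $|G|^k$ over a larger neighbourhood. The third follows from independence and (ii).

Let $\hat\theta$ maximize the likelihood, that is, the function $\Lambda+hG$, over $\Theta'$. On $\cE$ this function is strongly concave near $\theta$, and by (\ref{KL}) its maximum lies there. Hence on $\cE$
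\begin{equation}\label{ML}
|\hat\theta-\theta|\le Ch|\nabla G(\theta)|,\qquad \hat\theta=\theta+hI^{-1}\nabla G(\theta)+O(h^2\|G\|^2).
\end{equation}
The maximum likelihood strategy $q^{ML}$ takes the point $\hat a\in\Theta$ nearest to $\hat\theta$ in the norm given by $W(\hat\theta)$. Projection does not increase the distance to $\theta$, so uniformly on $\Theta$
\begin{equation}\label{MLdev}
nD(q^{ML},\theta)\le v(\theta)+o(1),
\end{equation}
with equality on compact subsets of the interior. The local asymptotic minimax theorem \cite{Haj} gives $\liminf nD_n\ge v(\theta)$ at interior points. Thus $nD_n\to v^*$.

\begin{definition}
A sequence of strategies $q_n$ is called efficient if $\limsup nD(q_n,\theta)\le v(\theta)$ for every $\theta\in\Theta$.
\end{definition}

\section{Models of maximal deviation.}
One might expect a minimax deviation strategy to reach its largest deviation only near the hardest models. In fact it reaches it near every model.

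\begin{theorem}\label{net}
For any weights $\tau$ with posterior distribution $\pi$, any strategy $q$ that is Bayesian for $\tau$, and any $\theta\in\Theta$,
\begin{equation}\label{spread}
\E_\theta\int|\vartheta-\theta|^2\,d\pi(\vartheta)\le C\big[D(q,\theta)+1/n\big],
\end{equation}
where $C$ does not depend on $\tau$. Consequently, within distance $C/\sqrt n$ of any model there is a model on which every minimax deviation strategy has deviation exactly $D_n$.
\end{theorem}
\begin{proof}
Denote the left side of (\ref{spread}) by $\rho^2$ and the trace of the covariance of $\pi$ by $V$. We use a replacement argument familiar from the study of Gibbs posteriors \cite{Ami}. Replace $z_1$ with an independent copy $z'$. The posterior becomes $\pi'\propto e^g\pi$, where $g=\ell_{z'}-\ell_{z_1}$. By exchangeability and $\E G(\theta)=0$,
$$\Gamma:=\E[\pi'(g)-\pi(g)]=2h\,\E\,\pi\big(G-G(\theta)\big)\le Ch\rho .$$
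On the other hand, with $\pi_t\propto e^{tg}\pi$,
$$\pi'(g)-\pi(g)=\int_0^1\Var_{\pi_t}(g)\,dt\ge e^{-2M(z_1)-2M(z')}\Var_\pi(g).$$
By (i), neither $\ell_z(\vartheta)-\ell_z(\vartheta')$ with $\vartheta\ne\vartheta'$ nor a derivative of $\ell_z$ in a nonzero direction is almost surely constant in $z$. By compactness,
$$\inf_{b\in\mathbb R}\E_\theta\Big[e^{-2M(z')}\big(\ell_{z'}(\vartheta)-\ell_{z'}(\vartheta')-b\big)^2\Big]\ge c|\vartheta-\vartheta'|^2 .$$
Write $\Var_\pi(g)=\frac12\iint(g(\vartheta)-g(\vartheta'))^2\,d\pi\,d\pi$ and average over $z'$. By symmetry and Chebyshev's inequality,
$$\Gamma\ge c\,\E\big[e^{-2M(z_1)}V\big]=c\,\E\Big[\frac Vn\sum_ie^{-2M(z_i)}\Big]\ge c'\,\E V-C/n .$$
So $\E V\le C(h\rho+h^2)$. The Bayesian decision $a$ is not worse than the posterior mean, whence $\int L(\vartheta,a)\,d\pi\le CV$. By (iii) and the triangle inequality,
$$\rho^2\le C\big[\E V+D(q,\theta)\big]\le C\big[h\rho+h^2+D(q,\theta)\big],$$
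which gives (\ref{spread}). For $\tau=\tau^*_n$ and a minimax deviation strategy the right side of (\ref{spread}) is at most $C/n$. The left side is at least the squared distance from $\theta$ to the support of $\tau_n^*$.
\end{proof}

Thus on any fixed ball inside $\Theta$ the largest deviation of a minimax deviation strategy is eventually $D_n\sim v^*/n$, however small $v$ is on that ball. To find the strategy itself we need much more precise calculations.

\section{Bayesian strategies with analytic weights.}
We consider weights with density proportional to $e^{-\sqrt n\,U}$. Let $B(\theta,\delta)$ be a ball in $\mathbb C^d$. For a function $U$ holomorphic in it put
$$\|U\|_1=\sup_{B(\theta,\delta)}|\nabla U|,\qquad \|U\|_2=\sup_{B(\theta,\delta)}\big(|\nabla U|+|\nabla^2U|\big).$$

\begin{theorem}\label{expansion}
There are $r>0$ and polynomials $N_j[U](\theta)$, $0\le j\le n^{2/3}$, in the derivatives of $U$ at $\theta$ with the following properties. Their coefficients depend on $n$, are holomorphic in the complex $r$-neighbourhood of $\Theta$, and are real for real $\theta$. Below $\delta\le r$, the length $n$ is large, and constants may depend on a fixed number $R$.

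(a) $N_0[U]=v+\nabla U^TA\nabla U$. If $U$ is fixed and $\nabla U(\theta)=0$, then $N_1[U](\theta)=-2\tr(A\nabla^2U)(\theta)+O(h)$.

(b) For $j\ge1$, with $C$ independent of $j$ and $\delta$,
\begin{align}
|N_j[U](\theta)|&\le(C\sqrt j/\delta)^j&&\text{if }\|U\|_1\le R,\label{b1}\\
|N_j[U](\theta)-N_j[V](\theta)|&\le\delta\,(C\sqrt j/\delta)^j\,\|U-V\|_2&&\text{if }\|U\|_2,\|V\|_2\le R.\label{b2}
\end{align}

(c) Let $d=1$, let $j$ and $m$ be fixed and $\delta=mh$. If $|\sigma|\le R$, $|U'-\sigma|\le2\sqrt h$ on $B(\theta,\delta)$ and $\|F\|_1\le\sqrt h$, then
$$h^j\big(N_j[U+F]-N_j[U]\big)(\theta)=P_jh^jF^{(j+1)}(\theta)+O(\sqrt h\,\|F\|_1),$$
where
\begin{equation}\label{symbol}
\sum_{j\ge0}P_j\zeta^j=2A(\theta)\,(\sigma-\zeta)\exp\frac{\zeta^2-\sigma\zeta}{I(\theta)} .
\end{equation}

(d) Let $\delta$ be fixed, $\theta$ be real, and a compact set $K\subset\Theta$ contain the real points of $B(\theta,\delta)$. Let $U$ be real and continuous on $K$ with $|U|\le R$, and holomorphic on $B(\theta,\delta)$ with $\|U\|_1\le R$. Let $q^U$ be Bayesian for the weights with density proportional to $e^{-\sqrt nU}$ on $K$. Then
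\begin{equation}\label{series}
nD(q^U,\theta)=\sum_{j\le n^{2/3}}h^jN_j[U](\theta)+O(e^{-cn^{2/3}}).
\end{equation}
On $\cE$ its decision $a^U$ and the posterior $\pi$ satisfy
\begin{gather}
a^U=\theta+hI^{-1}\nabla(G-U)(\theta)+O\big(h^2(1+\|G\|)^2\big),\label{first}\\
\int\big[L(\vartheta,a)-L(\vartheta,a^U)\big]\,d\pi(\vartheta)\ge c|a-a^U|^2\quad\text{for all }a\in\Theta.\label{growth}
\end{gather}
\end{theorem}
\begin{proof}
For complex $\theta$ we understand $\E_\theta$ as integration with respect to the complex densities $p(z;\theta)$. Since $|\ell_z(\theta)-\ell_z({\rm Re}\,\theta)|\le CrM(z)$, we have $\int e^{\lambda M/2}|p(z;\theta)|\le C$ for small $r$. The identities for $\int p$, $\Lambda$, $I$ and $L$ persist by analytic continuation.

\medskip\noindent
Step 1. The decision as a function of the data. The posterior density is proportional to $\exp[(\Lambda+\xi)/\varepsilon]$ with $\varepsilon=h^2$ and $\xi=h(G-U)$. For the moment we regard $\varepsilon$ and $\xi$ as independent complex variables, with $\|\xi\|_1\le c_1\delta$. Substitute $\vartheta=\theta+\delta u$, $a=\theta+\delta b$, $\varepsilon=\delta^2\varepsilon'$, and divide $\Lambda+\xi$ and $L$ by $\delta^2$. Up to an additive constant in the first, they become, for $|u|,|b|<1$,
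$$\Phi(u)=-\tfrac12u^TIu+O(\delta+c_1),\qquad\tilde L(u,b)=(b-u)^TW(b-u)+O(\delta).$$
For small $r$ and $c_1$ the function $\Phi$ has a critical point $u_0$ near zero. Taylor's integral formula gives $\Phi(u)=\Phi(u_0)-\frac12(u-u_0)^TH(u)(u-u_0)$. The map $y=H(u)^{1/2}(u-u_0)$ has a holomorphic inverse $u(y)$ on a ball of fixed radius. Put
$$g(y,b)=\nabla_b\tilde L(u(y),b)\,\det u'(y)/\det u'(0).$$
We replace the stationarity condition $\int e^{-y\cdot y/2\varepsilon'}g(y,b)\,dy=0$ with its Laplace expansion
\begin{equation}\label{J}
J_\nu(b):=\sum_{k=0}^\nu\frac{(\varepsilon'/2)^k}{k!}\,\Delta_y^kg(0,b)=0,\qquad\nu\ge1.
\end{equation}
By Cauchy's inequalities the term with $k\ge1$ is at most $(Ck|\varepsilon'|)^k$. So for $|\varepsilon'|\le c/\nu$ the difference $J_\nu(b)-2Wb$ is uniformly small. Therefore (\ref{J}) has a unique root $b_\nu$ with $|b_\nu|<1/4$, and this root is holomorphic in all the variables. Expand
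$$L(\theta,\theta+\delta b_\nu)=\sum_{k,l}\varepsilon^kL_{kl}(\xi),$$
where $L_{kl}$ is homogeneous of degree $l$. From now on we use only the coefficients with $k\le\nu$. They are those of the formal Laplace expansion, so they do not depend on $\nu$ or $\delta$ and are polynomials in the derivatives of $\xi$ at $\theta$. Cauchy's inequalities with $\nu=k+1$ give
\begin{equation}\label{Lkl}
|L_{kl}(\xi)|\le C^{k+l+1}(k+1)^k\,\delta^{2-2k-l}\,\|\xi\|_1^l .
\end{equation}
For $\varepsilon=0$ the root is $u_0$. Hence, with derivatives taken at $\theta$,
\begin{equation}\label{low}
\delta b_\nu=I^{-1}\nabla\xi+I^{-1}\nabla^2\xi\,I^{-1}\nabla\xi+(\text{quadratic in }\nabla\xi)+\varepsilon\cdot\text{const}+\dots,
\end{equation}
where the omitted terms have $2k+l\ge3$. In particular $L_{00}=L_{01}=L_{10}=0$ and $L_{02}(\xi)=\nabla\xi^TA\nabla\xi$.

\medskip\noindent
Step 2. Proof of (a) and (b). Define
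$$N_j[U](\theta)=\sum_{2k+l=j+2}\E_\theta L_{kl}(G-U).$$
The vector $\nabla G(\theta)$ has mean zero and covariance $I$, which gives $N_0$. If $\nabla U(\theta)=0$, then by (\ref{low}) $N_1$ is the expectation of $-2\nabla G^TA\nabla^2U\,I^{-1}\nabla G$ plus that of terms of degree one or three in $G$. The latter is $O(h)$, and (a) follows.

Let an $i$-linear form of norm one, $i\le n$, be evaluated at $(G,\dots,G)$. Expand $G$ as a sum over the sample and group equal indices. Only partitions of $\{1,\dots,i\}$ without singletons contribute to the expectation. A partition with $k\le i/2$ blocks of sizes $i_1,\dots,i_k$ contributes at most $n^{k-i/2}C^i\,i_1!\cdots i_k!$. The sum of $i_1!\cdots i_k!$ over all partitions into $k$ blocks is $\binom{i-1}{k-1}i!/k!\le2^ii^{i-k}$. Since $n^{k-i/2}i^{i-k}\le i^{i/2}$, the expectation is at most $(C\sqrt i)^i$. Polarization of $L_{kl}$ costs a factor $e^l$. So (\ref{Lkl}) gives $|N_j|\le C^{j+2}(j+2)^{(j+2)/2}\delta^{-j}$, which implies (\ref{b1}).

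A polynomial map bounded on a ball of a complex normed space is Lipschitz on the ball of half the radius, with a proportional constant. Let $\|U\|_2\le2R$ and let $U^\circ$ be the linear function with gradient $\nabla U(\theta)$. Then $\|U-U^\circ\|_1\le2R\delta$, so $|N_j[U]-N_j[U^\circ]|\le\delta(C\sqrt j/\delta)^j$. The same bound holds for $|N_j[U^\circ]|$, by (\ref{b1}) with radius $r$. Thus $|N_j|\le\delta(C\sqrt j/\delta)^j$ on the ball $\|U\|_2\le2R$, and (\ref{b2}) follows.

\medskip\noindent
Step 3. Proof of (c). For $\delta=mh$ the map $h^jN_j$ is bounded on balls of the norm $\|\cdot\|_1$, and so is its second derivative. We may therefore replace the difference in (c) with the derivative of $h^jN_j$ at the linear function $\sigma\vartheta$. With $f=F'$ this derivative has the form $h^j\sum_ic_{ji}f^{(i)}(\theta)$. Inequality (\ref{b1}) with radius $r$ shows that the $c_{ji}$ are bounded, and with radius tending to zero it shows that $c_{ji}=0$ for $i>j$. The terms with $i<j$ are $O(h\|F\|_1)$.

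To find $c_{jj}$ take $f(\vartheta)=((\vartheta-\theta)/\delta)^j$ and let the radius $\delta$ in Step 1 tend to zero. In the rescaled variables $\Lambda$ and $L$ become exactly quadratic and $G$ becomes linear, so $c_{jj}$ may be computed for this case. The moments of $G'(\theta)$ differ from Gaussian ones by $O(h)$. Up to this error, $X=G'(\theta)/I$ may be taken normal with variance $1/I$.

In the quadratic case the decision is the posterior mean, and integration by parts gives $(a-\theta)/h=X-\pi(U')/I$. For $U'=\sigma$ the posterior law of $(\vartheta-\theta)/h$ is that of $X-\sigma/I+X'$, where $X'$ is an independent copy of $X$. So the derivative of $W\,\E(a-\theta)^2/h^2$ in the direction $f$ is
$$-\frac{2W}{I}\,\E\Big[(X-\sigma/I)\,f\big(\theta+h(X+X'-\sigma/I)\big)\Big].$$
Its expansion in the quantities $h^jf^{(j)}(\theta)$ has the generating function (\ref{symbol}). The identities for the coefficients are polynomial in $\sigma$, $W$ and $1/I$, so they hold for complex values too. Hence $c_{jj}=P_j+O(h)$.

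\medskip\noindent
Step 4. Proof of (d). On $\cE$ we have $\|\xi\|_1\le c_1\delta/2$. By (\ref{KL}), the posterior mass outside the domain of the coordinate $y$ is $O(e^{-cn})$. The posterior concentrates at $\vartheta_0=\theta+\delta u_0$, so the posterior loss differs from $L(\vartheta_0,\cdot)$ by $o(1)$ in $C^2(\Theta)$. By (iii) its minimum point $a^U=\theta+\delta b$ is unique, is within $o(1)$ of $\vartheta_0$, and satisfies (\ref{growth}).

In the stationarity condition replace $g$ with its Taylor polynomial in $y$ of degree $2\nu+1$, and extend the integral to $\mathbb R^d$. The integrand changes by at most $(C|y|)^{2\nu+2}$ times the Gaussian density. Hence
$$|b-b_\nu|\le C|J_\nu(b)|\le(C\nu/n)^{\nu+1}+Ce^{-cn}.$$
For $\nu=1$ this and (\ref{low}) give (\ref{first}).

Now take $\nu=\lfloor n^{2/3}\rfloor+2$. On $\cE$ the value of $L(\theta,\theta+\delta b_\nu)$ at the arguments $(t^2h^2,t\xi)$ is holomorphic and bounded for $|t|<2$. So
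$$L(\theta,a^U)=\sum_{2k+l\le\nu}h^{2k+l}L_{kl}(G-U)+O(2^{-\nu}).$$
By (\ref{Lkl}) and (ii) the second moment of this sum is at most $(C\nu)^{C\nu}=e^{o(n)}$. Therefore $\cE^c$ contributes $O(e^{-cn})$ to the expectation of the sum and to that of $L(\theta,a^U)$. This proves (\ref{series}).
\end{proof}

\section{Equalizing weights.}
From now on we assume that \emph{$v$ attains its maximum on $\Theta$ at a single point $\theta^*$, that this point is interior, and that $\nabla^2v(\theta^*)$ is negative definite}. By Theorem \ref{expansion}, the weights $e^{-\sqrt nS}$ equalize the deviation in the leading order if $S$ solves the eikonal equation
\begin{equation}\label{eikonal}
\nabla S^TA\nabla S=v^*-v .
\end{equation}
Near $\theta^*$ it has a unique analytic solution with $S(\theta^*)=0$ and positive definite Hessian $\Sigma=\nabla^2S(\theta^*)$. The graph of $\nabla S$ is the unstable manifold of the hyperbolic equilibrium $(\theta^*,0)$ of the analytic Hamiltonian $\sigma^TA(\theta)\sigma+v(\theta)$, and $S$ is known as the Agmon distance to $\theta^*$ \cite{HS}. For $d=1$ the solution is analytic on all of $\Theta$:
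$$S(\theta)=\Big|\int_{\theta^*}^\theta I\sqrt{(v^*-v)/W}\,d\vartheta\Big| .$$
Put $\Omega_s=\{S<s\}$. For $d=1$ let $s^*$ be the smaller of the values of $S$ at the two ends of $\Theta$. For $d>1$ the number $s^*>0$ is fixed in the next proof.

\begin{theorem}\label{equalizer}
Let $0<s<s^*$ and let $K$ be the closure of $\Omega_s$. There are functions $S_n$, real on $K$, that are holomorphic and converge uniformly to $S$ on a fixed complex neighbourhood of $K$, and there are numbers
$$E_n=v^*-2h\tr\big(A(\theta^*)\Sigma\big)+o(h),$$
such that the Bayesian strategy for the weights proportional to $e^{-\sqrt nS_n}$ on $K$ satisfies
$$nD(q^{S_n},\theta)=E_n+O(e^{-s\sqrt n})$$
uniformly on compact subsets of $\Omega_s$.
\end{theorem}
\begin{proof}
Let $\theta^*=0$. We use decreasing complex domains $\cD_t$, $0\le t\le2t_0$, with $t_0\le r$, such that
$$B(\theta,t')\subset\cD_t\quad\text{for }\theta\in\cD_{t+t'} .$$
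They lie in the $r$-neighbourhood of $\Theta$, and $S$ is holomorphic near their closures.

For $d>1$ make a real linear change of coordinates after which $A(0)\Sigma$ is diagonal. Its diagonal entries are positive. Let $\cD_t=B(0,4t_0-t)$ with small $t_0$.

For $d=1$ the function $w={\rm sign}(\theta)\sqrt{2S}$ is a holomorphic coordinate near $\Theta$. In the $w$-plane take a quadrilateral with vertices $w_-<0<w_+$ and $\pm i\omega$. Here $\omega$ is small, and $[w_-,w_+]$ corresponds to a subinterval of $\Theta$ containing $K$ in its interior. Let $\cD_t$ correspond to this quadrilateral multiplied by $1-Ct$. Choose $C$ large, and then $t_0$ so small that $K\subset\cD_{2t_0}$.

Fix a large integer $m$ and put $\delta=mh$. In this proof the constants denoted $C$, $C_0$, $c$ do not depend on $m$, while $n$ is large depending on $m$. Split the series (\ref{series}) into blocks
$$T_0=\sum_{0\le j\le m}h^jN_j,\qquad T_i=\sum_{mi<j\le m(i+1)}h^jN_j\quad(i\ge1).$$
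For $1\le i\le t_0/\delta$, inequality (\ref{b2}) on a ball of radius $i\delta$ gives
\begin{equation}\label{block}
|T_i[U]-T_i[V]|\le\rho^i\,\delta\,\|U-V\|_2,\qquad\rho=(C/\sqrt m)^m,
\end{equation}
because $h\sqrt j/(i\delta)\le\sqrt{2/m}$ in the $i$-th block. Equation (\ref{eikonal}) and inequality (\ref{b1}) with a fixed radius give, on $\cD_0$ and for the same $i$,
\begin{equation}\label{start}
|T_0[S]-v^*|\le C_0h,\qquad|T_i[S]|\le h\rho^i,
\end{equation}
where $C_0\ge1$. The construction repeats the following correction.

\medskip\noindent
Proposition. \emph{Let $U$ and $g$ be holomorphic on $\cD_t$, $t\le t_0$, and real at real points. Suppose that there $|\nabla(U-S)|\le\sqrt h$, $|\nabla^2(U-S)|\le1$ and $|g|\le\bar g\le C_0h$. Then there are a real number $E$ and a holomorphic function $F$, real at real points, with $F(0)=0$, such that on $\cD_{t+2\delta}$
$$|\nabla F|\le C\bar g\log(1/h),\qquad\delta\big(|\nabla F|+|\nabla^2F|\big)\le C\bar g,$$
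$$\big|g+T_0[U+F]-T_0[U]-E\big|\le\eta\bar g .$$
Here $\eta=C/m$ for $d>1$ and $\eta=(C/\sqrt m)^m$ for $d=1$.}

\medskip\noindent
Proof of the Proposition for $d>1$. Let $\varphi_x$, $x\ge0$, be the flow of the field $-2A\nabla S$. For small $t_0$ we have $|\varphi_x(\theta)|\le e^{-cx}|\theta|$ on $B(0,5t_0)$. So the first two derivatives of $\varphi_x$ are $O(e^{-cx})$ on $\cD_0$. Put
$$E=g(0),\qquad F(\theta)=\int_0^\infty\big[E-g(\varphi_x(\theta))\big]\,dx .$$
Then $2\nabla S^TA\nabla F=E-g$. For $\theta\in\cD_{t+\delta}$ the point $\varphi_x(\theta)$ is at distance at least $\delta+c\min(x,1)$ from the boundary of $\cD_t$. Cauchy's inequalities and integration over $x$ give $|\nabla F|\le C\bar g\log(1/\delta)$ and $|\nabla^2F|\le C\bar g/\delta$ on $\cD_{t+\delta}$. By Theorem \ref{expansion}(a),
$$N_0[U+F]-N_0[U]=E-g+o(\bar g).$$
By (\ref{b2}) the other terms of $T_0$ change by at most $C\bar g\sum_{j=1}^m(C\sqrt j/m)^j\le C\bar g/m$.

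\medskip\noindent
Proof of the Proposition for $d=1$. Let a polynomial $\sum p_j(\theta)\zeta^j$ act on functions as $\sum p_j(\theta)(h\,d/d\theta)^j$. For $j\le2m+1$ the operator $(h\,d/d\theta)^j$ has norm at most $j!/m^j\le e^3$ in the supremum norms, if the domain is reduced by $\delta$. By the Leibniz rule, composition of the operators below corresponds to multiplication of polynomials up to an operator of norm $o(1)$.

Let $e_\pm$ be the Taylor polynomials of degree $m$ of $\exp[\pm(\zeta^2-S'\zeta)/I]$. Their coefficients of degree $j\ge1$ are at most $(C/\sqrt j)^j$. Consequently $\tilde g=e_-(g/2A)$ is bounded by $C\bar g$ on $\cD_{t+\delta}$. Also, the absolute values of the coefficients of $e_+e_--1$ sum to at most $(C/\sqrt m)^m$.

Let $\theta_-<\theta_+$ be the real vertices of $\cD_{t+\delta}$. Define $E$ and $f$ by
$$\int_{\theta_-}^{\theta_+}e^{-S/h}\Big(\frac E{2A}-\tilde g\Big)dx=0,\qquad
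f(\theta)=\frac1h\int_\theta^{\theta_+}e^{[S(\theta)-S(x)]/h}\Big(\frac E{2A}-\tilde g\Big)(x)\,dx .$$
Then $|E|\le C\bar g$ and $S'f-hf'=E/2A-\tilde g$. By the choice of $E$, the upper limit $\theta_+$ in the formula for $f$ may be replaced with $\theta_-$.

On the edge $w=(1-u)i\omega+uw_+$, $0\le u\le1$, the derivative of ${\rm Re}\,S={\rm Re}\,w^2/2$ with respect to $u$ is $uw_+^2+(1-u)\omega^2>0$. The other edges and the scaled quadrilaterals are alike. So from each boundary point $\theta$ we can integrate along its edge to a real vertex, with ${\rm Re}[S(x)-S(\theta)]\ge c|x-\theta|$. Thus $|f|\le C\bar g$ on the boundary and, by the maximum principle, on $\cD_{t+\delta}$.

Put $F=\int_0^\theta f$. The bounds on its derivatives follow. Apply Theorem \ref{expansion}(c) with $\sigma=S'(\theta)$. Up to errors of size $(C/\sqrt m)^m\bar g+o(\bar g)$, on $\cD_{t+2\delta}$,
$$T_0[U+F]-T_0[U]=2A\,e_+(S'f-hf')=2A\,e_+\Big(\frac E{2A}-e_-\frac g{2A}\Big)=E-g .$$
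The Proposition is proved.

\medskip\noindent
Iteration. A block of high order needs a large ball, so we evaluate it at an earlier approximation, which is controlled on a larger domain. Start with $U_0=S$ and $E^{(0)}=v^*$, and put
$$g_k=\sum_{i=0}^kT_i[U_{k-i}]-E^{(k)},\qquad\bar g_k=\sup_{\cD_{2k\delta}}|g_k| .$$
Apply the Proposition to $U_k$ and $g_k$ with $t=2k\delta$, and set $U_{k+1}=U_k+F$, $E^{(k+1)}=E^{(k)}+E$. Then
\begin{multline*}
g_{k+1}=\big(g_k+T_0[U_{k+1}]-T_0[U_k]-E\big)\\
+\sum_{i=1}^k\big(T_i[U_{k+1-i}]-T_i[U_{k-i}]\big)+T_{k+1}[S].
\end{multline*}
By (\ref{block}) and (\ref{start}),
$$\bar g_{k+1}\le\eta\bar g_k+C\sum_{i=1}^k\rho^i\bar g_{k-i}+h\rho^{k+1}.$$
Put $\gamma=2\eta+\rho^{1/3}$, which is less than $1/2$ for large $m$. If $\bar g_i\le C_0h\gamma^i$ for $i\le k$, then
$$\bar g_{k+1}\le C_0h\gamma^{k+1}\big(\tfrac12+2C\rho^{1/3}+\rho^{2/3}\big)\le C_0h\gamma^{k+1}.$$
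The accumulated correction has gradient at most $Ch\log(1/h)$ and Hessian at most $C/m$. So the conditions of the Proposition remain valid up to the step $k=\lfloor t_0/2\delta\rfloor$. For this $k$ put $S_n=U_k$ and $E_n=E^{(k)}$. Then $S_n\to S$ uniformly on $\cD_{t_0}$.

On $\cD_{2t_0}$, replacing every $T_i[U_{k-i}]$ with $T_i[U_k]$ changes $g_k$ by at most $C\sum_i\rho^i\gamma^{k-i}\le C\gamma^k$, by (\ref{block}). By (\ref{b1}) with radius $t_0$, the terms with $m(k+1)<j\le n^{2/3}$ sum to at most $(Cn^{-1/6})^{c\sqrt n}$. Therefore on $\cD_{2t_0}$
\begin{equation}\label{residual}
\sum_{j\le n^{2/3}}h^jN_j[S_n]=E_n+O(e^{-\bar s\sqrt n}),\qquad\bar s=\frac{t_0\log(1/\gamma)}{2m}.
\end{equation}
For $d=1$ we have $\bar s\to\infty$ as $m\to\infty$, and we take $m$ with $\bar s\ge s$. For $d>1$ we fix one large $m$ and choose $s^*\le\bar s$ so small that the closure of $\Omega_{s^*}$ lies in $\cD_{2t_0}$ and in the interior of $\Theta$. Now (\ref{series}) gives the statement about the deviation.

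Finally, $\nabla S_n(0)=O(h\log(1/h))$, and all derivatives of $S_n-S$ at zero tend to zero. So (\ref{residual}) at $\theta=0$ and Theorem \ref{expansion}(a),(b) give the formula for $E_n$.
\end{proof}

\section{Minimax deviation and maximum likelihood strategies.}
The weights just constructed are of order $e^{-\sqrt nS(\theta)}$ near a model $\theta$, and the error of equalization is smaller than that. This makes it possible to identify the exact minimax deviation strategy on $\theta$.

\begin{theorem}\label{main}
Let $0<s<s'<s^*$.

(a) Let $q_n$ be minimax deviation strategies or, more generally, any strategies that for large $n$ satisfy
\begin{equation}\label{near}
\max_{\theta\in\Theta}D(q_n,\theta)\le D_n+e^{-s\sqrt n}.
\end{equation}
Then, uniformly on each compact subset of $\Omega_s$, their deviations and decisions satisfy
$$D(q_n,\theta)=D_n+O(e^{-c\sqrt n}),\qquad a=\hat\theta-\frac{I^{-1}\nabla S(\theta)}{\sqrt n}+o_P(n^{-1/2}).$$
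In particular, $\sqrt n(a-\theta)$ is asymptotically normal with mean $-I^{-1}\nabla S(\theta)$ and covariance $I^{-1}(\theta)$.

(b) There are strategies that satisfy (\ref{near}) and have $nD(q_n,\theta)\le v(\theta)+o(1)$ uniformly on $\Theta\setminus\Omega_{s'}$.

(c) The least favourable weights satisfy $\tau_n^*(\Theta\setminus\Omega_{s'})\le Cne^{-s\sqrt n}$, and
$$D_n=\frac{v^*}n-\frac{2\tr(A(\theta^*)\Sigma)}{n^{3/2}}+o(n^{-3/2}).$$
\end{theorem}
\begin{proof}
Choose $s<s_0<s'<s_1<s^*$. Apply Theorem \ref{equalizer} with $s_1$. Denote the resulting weights by $\tau_n$, their Bayesian strategy by $q_n^\circ$ and its decision by $a^\circ$. The density of $\tau_n$ is $e^{-\sqrt n(S+o(1))}$. Hence $\tau_n(\Theta\setminus\Omega_{s'})=o(e^{-s\sqrt n})$ and
\begin{equation}\label{lower}
D_n\ge\int D(q_n^\circ,\theta)\,d\tau_n\ge E_n/n-o(e^{-s\sqrt n}).
\end{equation}

\noindent
Proof of (b). We pass gradually from $q_n^\circ$ to maximum likelihood. Choose $\kappa\in(1/2,1)$ and $\epsilon>0$ with $\kappa(s_0-2\epsilon)>s$. Let $\bar S$ equal $S$ on $\Omega_{s_1}$ and $s_1$ elsewhere. Let $\bar q_n$ make the decision
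$$\bar a=(1-\chi)a^\circ+\chi\hat a,\qquad\chi=\psi\big(\sqrt n(\bar S(\hat\theta)-s_0)\big),\qquad\psi(t)=\frac1{1+e^{-\kappa t}} .$$
We show that
\begin{equation}\label{upper}
\max_{\theta\in\Theta}D(\bar q_n,\theta)\le E_n/n+o(e^{-s\sqrt n}).
\end{equation}

If $\bar S(\theta)\le\epsilon$, then $\chi\le e^{-\kappa(s_0-2\epsilon)\sqrt n}$ on $\cE$. So the deviations of $\bar q_n$ and $q_n^\circ$ differ by $o(e^{-s\sqrt n})$.

If $\bar S(\theta)\ge s'$, then $1-\chi\le e^{-c\sqrt n}$ on $\cE$. By (\ref{MLdev}), $nD(\bar q_n,\theta)\le v(\theta)+o(1)$, and this is less than $E_n-c$ for large $n$.

It remains to consider $\epsilon\le S(\theta)\le s'$. Put
$$t=\sqrt n(S(\theta)-s_0),\quad X=I^{-1}\nabla G(\theta),\quad\beta=I^{-1}\nabla S(\theta),\quad Y=t+\nabla S(\theta)^TX.$$
By (\ref{eikonal}), $Q:=\beta^TW\beta=v^*-v(\theta)\ge c$. By (\ref{ML}) and (\ref{first}),
$$\sqrt n(a^\circ-\theta)=X-\beta+o_P(1),\quad\sqrt n(\hat a-a^\circ)=\beta+o_P(1),\quad\chi=\psi(Y+o_P(1)).$$
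Integration of $\nabla_aL$ from $a^\circ$ to $\bar a$ gives
$$n\big[L(\theta,\bar a)-L(\theta,a^\circ)\big]=\chi\big[2\beta^TW(X-\beta)+\chi Q+o_P(1)\big].$$
Divide this by $\psi(t)$. Since $\log\psi$ is Lipschitz, on $\cE$ the quotient is bounded in absolute value by $Ce^{C|\nabla G(\theta)|}(1+\|G\|)^2$, which is uniformly integrable by (\ref{tails}). The event $\cE^c$ is negligible because $\psi(t)\ge e^{-C\sqrt n}$. The functions $\psi(t+\cdot)/\psi(t)$ are locally equicontinuous. So by the central limit theorem, uniformly in $\theta$,
$$\frac{n[D(\bar q_n,\theta)-D(q_n^\circ,\theta)]}{\psi(t)}=\frac{\E\big[\psi(Y)\big(2\beta^TW(X-\beta)+\psi(Y)Q\big)\big]}{\psi(t)}+o(1),$$
where now $X$ is normal with mean zero and covariance $I^{-1}$. Gaussian integration by parts gives $\E[\psi(Y)X]=\beta\,\E\psi'(Y)$. The numerator on the right therefore equals $Q\,\E[2\psi'-2\psi+\psi^2](Y)$. From $\psi'=\kappa\psi(1-\psi)$ we get
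$$2\psi'-2\psi+\psi^2\le-2(1-\kappa)\psi .$$
Also $\E\psi(Y)\ge\psi(t)/2$. So the right side is at most $-(1-\kappa)Q+o(1)$, and $D(\bar q_n,\theta)\le D(q_n^\circ,\theta)$ for large $n$.

This proves (\ref{upper}). Together with (\ref{lower}) it proves (b) and shows that
\begin{equation}\label{value}
D_n=E_n/n+o(e^{-s\sqrt n})=\int D(q_n^\circ,\theta)\,d\tau_n+o(e^{-s\sqrt n}).
\end{equation}

\noindent
Proof of (c). The expansion of $D_n$ follows from (\ref{value}). The bound on the weights follows from
$$D_n\le\int D(\bar q_n,\theta)\,d\tau_n^*\le D_n+e^{-s\sqrt n}-\frac cn\,\tau_n^*(\Theta\setminus\Omega_{s'}).$$

\noindent
Proof of (a). By (\ref{near}) and (\ref{value}), for large $n$,
$$\int\big[D(q_n,\vartheta)-D(q_n^\circ,\vartheta)\big]\,d\tau_n\le2e^{-s\sqrt n}.$$
The left side is the average, over $\vartheta\sim\tau_n$ and a sample from $\vartheta$, of the excess posterior loss of $a$ over $a^\circ$. This excess is never negative. For $\vartheta\in\Omega_s$ it is bounded below by (\ref{growth}) outside an event of probability $Ce^{-cn}$. Hence
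$$\int_{\Omega_s}\E_\vartheta|a-a^\circ|^2\,d\tau_n(\vartheta)\le Ce^{-s\sqrt n}.$$
Let $S(\theta)\le s-\epsilon'$ with $\epsilon'>0$. The real ball of radius $h$ around $\theta$ has weight at least $e^{-(s-\epsilon'+o(1))\sqrt n}$. So it contains a model $\vartheta$ with $\E_\vartheta|a-a^\circ|^2\le e^{-(\epsilon'-o(1))\sqrt n}$. By (ii), the likelihood ratio of $\theta$ to $\vartheta$ for the whole sample has second moment at most $(1+Ch^2)^n\le C$ under $\vartheta$. By the Cauchy--Schwarz inequality, for large $n$,
$$\E_\theta|a-a^\circ|\le e^{-\epsilon'\sqrt n/3}.$$
Since $L$ is Lipschitz, Theorem \ref{equalizer} and (\ref{value}) give the statement about the deviation. The statement about the decision follows from (\ref{ML}) and (\ref{first}).
\end{proof}

So on every model $\theta\ne\theta^*$ in $\Omega_{s^*}$ a minimax deviation strategy is asymptotically worse than maximum likelihood by the factor $v^*/v(\theta)>1$. The next theorem shows exactly how far the minimax requirement has to be relaxed to avoid this.

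\begin{theorem}\label{criterion}
Let $0<\alpha_n\le1$. An efficient sequence of strategies with
$$\max_{\theta\in\Theta}D(q_n,\theta)\le D_n+\alpha_n\quad\text{for all large }n$$
exists if and only if $\log\alpha_n=o(\sqrt n)$.
\end{theorem}
\begin{proof}
Suppose the condition fails. Then $\alpha_n\le e^{-s\sqrt n}$ along a subsequence for some $s\in(0,s^*)$. Replace the strategies outside this subsequence with minimax deviation strategies. Theorem \ref{main}(a) shows that along the subsequence $nD(q_n,\theta)\to v^*>v(\theta)$ for $\theta\in\Omega_s\setminus\{\theta^*\}$.

Suppose the condition holds. Use the strategies of Theorem \ref{main}(b) with $s'=2s$, and let $s=s(n)$ tend to zero slowly. If it does so slowly enough, then $e^{-s\sqrt n}\le\min(\alpha_n,n^{-2})$ for large $n$ and the error $o(1)$ in (b) still tends to zero. Every $\theta\ne\theta^*$ eventually lies outside $\Omega_{s'}$, and at $\theta^*$ we have $nD(q_n,\theta^*)\le nD_n+1/n\to v^*$.
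\end{proof}

\section{Examples}
We return to the examples of the Introduction, with $\Theta=[\epsilon,1-\epsilon]$ and $0<\epsilon<1/2$.

In Example \ref{ex1} we have $W=1$ and $v=1/I=\theta(1-\theta)$. Therefore
$$S=-\tfrac12\log\big(4\theta(1-\theta)\big),\qquad S'/I=\theta-\tfrac12,\qquad D_n=\frac1{4n}-\frac1{2n^{3/2}}+o(n^{-3/2}).$$
The weights $e^{-\sqrt nS}$ are proportional to $(\theta(1-\theta))^{\sqrt n/2}$. All this agrees with the exact solution on $[0,1]$.

In Example \ref{ex2} the function $\ell_x(\theta)=\log\big(1-(2\theta-1)\tanh\mu x\big)$ is bounded and holomorphic near $\Theta$. Put $t=\frac12\log\frac\theta{1-\theta}$. The optimal recognizer chooses the first state when $x<t/\mu$. If $H(\theta)$ is its error probability and $\phi$ is the standard normal density, then
$$L(\theta,a)=H(a)+H'(a)(\theta-a)-H(\theta),$$
$$W=-\frac{H''}2=\frac{2\phi(\mu)}\mu\,e^{-t^2/2\mu^2}\cosh^3t .$$
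The problem is regular, so Theorem \ref{net} applies for every $\mu>0$.

The information $I(\theta)=\int[\phi(x+\mu)-\phi(x-\mu)]^2/p(x;\theta)\,dx$ is convex and symmetric about $1/2$. For $\mu^2<1/3$ the function $\log W$ is even in $t$ and has negative second derivative. So $v=W/I$ has a single nondegenerate maximum at $1/2$, and by symmetry $\Omega_{s^*}$ is the whole interior of $\Theta$. On every interior model the minimax deviation strategy recognizes as if the probability of the first state were
$$\hat\theta-{\rm sign}\big(\theta-\tfrac12\big)\sqrt{\frac{v(1/2)-v(\theta)}{nW(\theta)}}+o_P(n^{-1/2}).$$
Its excess error probability is asymptotically $v(1/2)/v(\theta)$ times that of maximum likelihood. This ratio is arbitrarily large near the ends of $\Theta$ when $\epsilon$ is small. For the value $\mu=1$ used in \cite{SV} the point $1/2$ is a local minimum of $v$. The maxima then come in symmetric pairs, and only Theorem \ref{net} applies.

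\section{Conclusion}
The minimax deviation strategy has, by definition, the smallest worst-case deviation for each sample length. The price is that on long samples easy models are recognized as poorly as the hardest one. In every regular problem the maximal deviation is attained on a $C/\sqrt n$-net of the model set. When there is one nondegenerate hardest model, the deviation is constant on $\Omega_{s^*}$ up to exponentially small terms. There the strategy is asymptotically equivalent to the Bayesian strategy with weights $e^{-\sqrt nS}$, so its limit is found from the single equation (\ref{eikonal}).

This loss of accuracy buys only an exponentially small improvement of the worst case. The strategies of Theorem \ref{criterion} give up that improvement and are as accurate as maximum likelihood on every model.

Several questions remain open. For $d>1$ the proof gives a positive $s^*$ but not the largest one. Outside $\Omega_{s^*}$, and for problems with several hardest models, we have only Theorem \ref{net}. Analyticity is used to obtain exponential accuracy, and we do not know whether the limit form of the decision in Theorem \ref{main} holds for problems that are merely smooth.

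\end{document}
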